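\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,enumitem,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\renewcommand{\epsilon}{\varepsilon}

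\title{Sharp convergence rates for the Bass Local Volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bass local volatility model matches the marginals of a diffusion at finitely many maturities. In dimension one it is known to converge to the Dupire model as the mesh $h$ of the maturities vanishes. We determine the exact rates for smooth elliptic volatilities. Paths converge at order $h$, and asymptotically no function of the same Brownian increments has a smaller mean square error. Observed at $m$ equally spaced maturities, the two models are at adapted Wasserstein distance of order $\sqrt m\,h^2$. Both results hold in every dimension, under a condition on the volatility that is necessary for the paths to converge. In dimension one we also compute the $h^2$-term in the price of every Lipschitz payoff with finitely many fixings.
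\end{abstract}

\section{Introduction}\label{sect:intro}

A local volatility model describes $d$ asset prices by an equation
\begin{equation}\label{eq:sde}
dX_t=\sigma(t,X_t)\,dW_t,\qquad t\in[0,T].
\end{equation}
For one asset, Dupire's formula \cite{Du94} recovers $\sigma$ from the laws $\mu_t$ of $X_t$, that is, from vanilla prices of all maturities. The Bass local volatility (Bass-LV) model of Backhoff-Veraguas--Beiglb\"ock--Huesmann--K\"allblad \cite{BBHK} and Conze--Henry-Labord\`ere \cite{CHL} uses only the marginals at finitely many maturities $0=t_0<\dots<t_n=T$. Between two consecutive maturities it follows the martingale that is closest to Brownian motion among those with the required marginals. It is exactly calibrated, and its simulation takes one Gaussian sample per maturity.

Acciaio--Marini--Pammer \cite{AMP} proved linear convergence of the fixed-point iteration that calibrates this model. They also showed, following \cite{BBHK} and using a uniqueness theorem of Lowther \cite{Lo08}, that for $d=1$ the model converges to Dupire's in finite-dimensional distributions as $h:=\max_i(t_{i+1}-t_i)$ tends to zero. That argument is by compactness and gives no rate, and its multi-dimensional counterpart is posed as an open question in \cite[Section 2.3]{AMP}. Since the Bass-LV model is meant to replace Dupire's in the pricing of exotic options, one needs to know how far apart the two are.

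The present paper answers this question under Assumption~\ref{ass} below. It asks that $\sigma$ be symmetric, smooth and uniformly elliptic, and that $\sigma(t,\cdot)^{-1}$ be a Hessian. The last condition is automatic for $d=1$. The initial law $\mu_0\in\Pcal_2(\RR^d)$ is arbitrary. We write $M$ for the Bass-LV model calibrated to $\mu_{t_0},\dots,\mu_{t_n}$ and driven by the same $X_0$ and $W$ as $X$, see Definition~\ref{def:bass}. Throughout, $h\le h_0$, and $h_0,C>0$ depend only on $\sigma$, $T$ and $d$.

The error of the paths is governed by the drift of the process $\sigma(t,X_t)$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\partial_t\sigma+\frac12\sum_{j,k}a^{jk}\partial_{jk}\sigma,\qquad a:=\sigma^2 .
\end{equation}
Our first main result says that the Bass-LV model, although built from the marginals alone, is an asymptotically optimal numerical scheme for \eqref{eq:sde}.

\begin{theorem}\label{thm:strong}
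Under Assumption~\ref{ass}, the following statements hold:
\begin{enumerate}[label=(\roman*)]
\item {\rm Strong order one:} $\EE\sup_{t\le T}|X_t-M_t|^2\le Ch^2$.
\item {\rm Efficiency:} For every measurable function $Y$ of $(X_0,W_{t_1},\dots,W_{t_n})$,
\[
\EE|X_T-M_T|^2\le\EE|X_T-Y|^2+Ch^3 .
\]
\item {\rm Exact error:} For equidistant maturities, $(X,(X-M)/h)$ converges in law on path space to $(X,U)$ as $h\to0$, where
\[
dU_t=\sum_kU_t^k\,\partial_k\sigma(t,X_t)\,dW_t+\frac1{\sqrt{12}}\,\Gamma(t,X_t)\,dW'_t,\qquad U_0=0,
\]
and $W'$ is an independent Brownian motion. Moreover, $h^{-2}\,\EE|X_T-M_T|^2\to\EE|U_T|^2$, which is positive unless $\Gamma\equiv0$.
\end{enumerate}
\end{theorem}

The laws of the two models are much closer than their paths. Their distance is governed by the tensor
\begin{equation}\label{eq:kappa}
\kappa^{jkl}:=\frac12\sum_r\big(a^{lr}\partial_rG^{jk}-G^{lr}\partial_ra^{jk}\big),\qquad G:=\sigma\Gamma+\Gamma\sigma,
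\end{equation}
through the cubic form $\kappa[e]:=\sum\kappa^{jkl}e_je_ke_l$. For $d=1$ we have $\kappa=\sigma^4\,\partial_x(\Gamma/\sigma)$. Given dates $\mathbf s=(s_1<\dots<s_m)$ among the maturities, put $X_{\mathbf s}:=(X_{s_1},\dots,X_{s_m})$. Our second main result concerns the adapted Wasserstein distance $\AW_2$, recalled in Section~\ref{ssec:aw}.

\begin{theorem}\label{thm:adapted}
Under Assumption~\ref{ass}, the following statements hold:
\begin{enumerate}[label=(\roman*)]
\item {\rm Order two:} For any dates $s_1<\dots<s_m$ among the maturities,
\[
\AW_2(M_{\mathbf s},X_{\mathbf s})\le Ch^2\Big(m+\log\frac{T+h}{s_1+h}\Big)^{1/2}.
\]
\item {\rm Sharpness:} Suppose that $\kappa[e]\not\equiv0$ for some $e\in\RR^d$. There are $c,m_0>0$, depending also on $\mu_0$, such that for $t_i=iT/n$, $s_j=jT/m$ and every divisor $m\ge m_0$ of $n$,
\[
c\sqrt m\,h^2\le\AW_2(M_{\mathbf s},X_{\mathbf s})\le C\sqrt m\,h^2 .
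\]
\end{enumerate}
\end{theorem}

Thus path-dependent and Bermudan options with Lipschitz payoffs and fixed positive dates are priced with an error of order $h^2$. If all maturities are observed, the distance is of order $h^{3/2}$. For comparison, the Euler scheme has strong order $1/2$ and weak order $1$.

For one asset we identify the leading term of the pricing error. Let $p(s,x;t,\cdot)$ be the transition density of $X$ and $\rho_t$ the density of $\mu_t$.

\begin{theorem}\label{thm:price}
Under Assumption~\ref{ass}, let $d=1$, fix $0<s_1<\dots<s_m\le T$, and let $F:\RR^m\to\RR$ be Lipschitz. For $t\in(s_j,s_{j+1}]$ let $u(t,x):=\EE[F(X_{\mathbf s})\,|\,X_{s_1},\dots,X_{s_j},X_t=x]$ be the Dupire price. As $h\to0$ along equidistant maturities that include the dates $\mathbf s$,
\begin{equation}\label{eq:price}
\frac{\EE F(M_{\mathbf s})-\EE F(X_{\mathbf s})}{h^2}\longrightarrow
\frac1{12}\sum_{j=1}^{m-1}\int_{s_j}^{s_{j+1}}\EE\Big[(\kappa\,\partial_x^2u)(t,X_t)\;\partial_x\log\frac{p(s_j,X_{s_j};t,x)}{\rho_t(x)}\Big|_{x=X_t}\Big]\,dt .
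\end{equation}
\end{theorem}

The three theorems are proved in Section~\ref{ssec:proofs}. The difficulty is that $M$ is defined implicitly, by a problem that degenerates as $h\to0$. We do not estimate the derivatives of its solution. Instead, we write down an explicit model of Bass type that is slightly miscalibrated. By duality, each step of $M$ is as close to this model, up to a constant, as that of \emph{any} exactly calibrated martingale (Lemma~\ref{lem:cea}). Using $X$ itself as this martingale gives order one. The main step is the construction of a better one, which is calibrated exactly and whose volatility differs from the explicit one only at order $h^2$ (Proposition~\ref{prop:competitor}).

\begin{remark}[Several assets]
For $d\ge2$ many diffusions share the same marginals, so the Bass-LV model cannot approximate all of them. By Theorem~\ref{thm:strong} and Proposition~\ref{prop:necessary}, it converges in probability to a given smooth elliptic diffusion if and only if $\sigma^{-1}$ is a Hessian. The columns of such a $\sigma$ commute as vector fields. For this reason the barrier of Clark--Cameron \cite{CC80}, which in general limits schemes based on Brownian increments to order $1/2$, does not apply. We do not study which curves of marginals come from a volatility satisfying Assumption~\ref{ass}.
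\end{remark}

\begin{remark}[Ellipticity]
Assumption~\ref{ass} excludes volatilities of Black--Scholes type. Proposition~\ref{prop:geometric} proves the orders one and two for these as well, for $d=1$ and with errors measured in $L^1$.
\end{remark}

\paragraph{Other related literature.}
The convergence results of \cite{AMP} for the calibration algorithm have been extended to several dimensions in \cite{HJLOP} and to other reference measures in \cite{AM26}. These works concern a fixed pair of marginals. Marini \cite{Ma26} replaces the Brownian reference in order to mimic a given volatility. A small-time linearization of the fixed-point equation serves in \cite{CHL} as an initial guess, and our explicit model is a second-order version of that idea. We know of no published rate for the convergence of the Bass-LV model to the Dupire model.

Inverse-Hessian volatilities are familiar from the two-marginal problem \cite{HT19,BBHK}, whose duality theory is developed in \cite{BBST}. For $d=1$, the equation $\Gamma=0$ is the path-independence condition of Carr--Tari--Zariphopoulou \cite{CTZ}. Lemma~\ref{lem:cea} adapts to martingales a stability argument for optimal transport maps that is due to Ambrosio, see \cite{Gi11}.

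On the numerical side, asymptotically efficient schemes and the form of their limiting error go back to Clark, Newton \cite{Ne86} and Castell--Gaines \cite{CG96}. What Theorem~\ref{thm:strong} adds is that the Bass-LV model is such a scheme. For the Euler scheme, expansions of the weak error are due to Talay--Tubaro \cite{TT90} and Bally--Talay \cite{BT96}, and Wasserstein bounds to Alfonsi--Jourdain--Kohatsu-Higa \cite{AJK}.

\paragraph{Outline of the paper.}
After fixing notation, we recall the model and the adapted Wasserstein distance in Section~\ref{sect:theory}, where we also show that the Hessian condition is necessary. Section~\ref{sect:analysis} contains the proofs of the main results. Section~\ref{sect:comp} discusses examples and volatilities of Black--Scholes type. Standard density estimates are derived in Appendix~\ref{app}.

\paragraph{Notations.}
\begin{itemize}
\item $\Pcal_2(\RR^d)$ is the set of laws with finite second moment, $\Wcal_2$ is the quadratic Wasserstein distance, and $\preceq_c$ is the convex order. The centered Gaussian law with covariance $\tau I$ is $\gamma_\tau$, and $\phi_\tau$ is its density.
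\item We put $h_i:=t_{i+1}-t_i$, $\bar t_i:=(t_i+t_{i+1})/2$ and $Z_i:=W_{t_{i+1}}-W_{t_i}$. The filtration generated by $X_0$ and $W$ is $(\Fcal_t)$.
\item $A:B:=\tr(AB^\top)$, $\langle f,g\rangle:=\int fg\,dx$, and $\|\cdot\|_q$ is the $L^q$-norm of a random variable.
\item A deterministic function of $(t,x)$ or of $x$ is $O(\delta)$ if, for every $k\ge0$, its $x$-derivatives of order $k$ are bounded by $C_k\delta$.
\end{itemize}

\section{State of the art and connections}\label{sect:theory}

\subsection{Stretched Brownian motion and the Bass-LV model}

Let $\mu\preceq_c\nu$ in $\Pcal_2(\RR^d)$ and $\tau>0$. We call a triple of random vectors $(\xi,Y,Z)$ \emph{admissible} for $(\mu,\nu,\tau)$ if $\xi\sim\mu$, $Y\sim\nu$, $\EE[Y|\xi]=\xi$, and $Z\sim\gamma_\tau$ is independent of $\xi$. We use the following static description of stretched Brownian motion.

\begin{theorem}[{\cite[Theorem 2.2]{BBHK}}]\label{thm:sbm}
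There is a measurable map $S$, unique up to $\mu\otimes\gamma_\tau$-null sets, such that $(\xi,S(\xi,Z),Z)$ is admissible and maximizes $\EE[Y\cdot Z]$ among admissible triples. The stretched Brownian motion from $\mu$ to $\nu$ is the martingale $\EE[S(\xi,W_\tau)\,|\,\xi,W_t]$, $t\in[0,\tau]$.
\end{theorem}

\begin{definition}[Bass-LV model]\label{def:bass}
Let $S_i$ be the map associated with $(\mu_{t_i},\mu_{t_{i+1}},h_i)$. Put
\[
M_0:=X_0,\qquad M_{t_{i+1}}:=S_i(M_{t_i},Z_i),\qquad M_t:=\EE[M_T\,|\,\Fcal_t].
\]
For maturities $s<s'$, we denote by $\hat P_{s,s'}(x)$ and $P_{s,s'}(x)$ the transition laws of $M$ and $X$.
\end{definition}

If $d=1$ and $X$ has a positive transition density, then $(\mu_{t_i},\mu_{t_{i+1}})$ is irreducible. In this case, by \cite[Section 2]{AMP},
\begin{equation}\label{eq:bassform}
S_i(x,z)=\hat f\big((\phi_{h_i}*\hat f)^{-1}(x)+z\big),\qquad \hat f=Q_{\mu_{t_{i+1}}}\circ(\phi_{h_i}*F^*),
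\end{equation}
where $Q$ denotes a quantile function and the distribution function $F^*$ solves the fixed-point equation of \cite{CHL}. For $d\ge2$, a martingale of Bass form need not be the stretched Brownian motion \cite{BHP}. We work with the variational definition, which is unambiguous.

\subsection{The adapted Wasserstein distance}\label{ssec:aw}

A coupling of two Markov chains $(Y_j)_{j\le m}$ and $(Y'_j)_{j\le m}$ is \emph{bicausal} if, given the past of both, each chain moves according to its own transition law. For $q\ge1$ we put
\[
\AW_q(Y,Y'):=\inf\big\|\max_j|Y_j-Y_j'|\big\|_q ,
\]
where the infimum is over bicausal couplings. This distance satisfies the triangle inequality. It bounds the difference between the expectations of a payoff that is $1$-Lipschitz for the maximum norm, and likewise between the values of an optimal stopping problem with such rewards; see \cite{BBBE}.

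\subsection{Which diffusions can be approximated}

We will use twice the \emph{superposition principle} \cite[Theorem 2.6]{Fi08}, \cite[Theorem 2.5]{Tr16}: a weakly continuous curve of probability measures that solves a Fokker--Planck equation with bounded measurable coefficients is the curve of marginals of a solution to the corresponding martingale problem.

\begin{proposition}\label{prop:necessary}
Let $\sigma$ satisfy \ref{A1} below. If $M_T\to X_T$ in probability along some sequence of partitions, then $\sigma(t,\cdot)^{-1}$ is a Hessian for every $t$.
\end{proposition}

\begin{proof}
Let $A$ be a smooth field of symmetric matrices, compactly supported in $(0,T)\times\RR^d$, with $\sum\partial_{jk}A^{jk}=0$. For small $|\epsilon|$, the curve $(\mu_t)$ solves the Fokker--Planck equation with diffusion matrix $a_\epsilon:=a+\epsilon A/\rho$. Hence it is the curve of marginals of a weak solution of $dN=\sqrt{a_\epsilon}\,d\tilde W$. Optimality of each $S_i$ gives
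\[
\EE[M_T\cdot W_T]=\sum_i\EE[M_{t_{i+1}}\cdot Z_i]\ge\EE[N_T\cdot\tilde W_T]=\iint\tr\sqrt{a_\epsilon}\,d\mu_t\,dt .
\]
Since $M_T\sim X_T$, the assumed convergence holds in $L^2$, and the left-hand side tends to $\iint\tr\sigma\,d\mu_t\,dt$. So the right-hand side is maximal at $\epsilon=0$, which yields $\iint\sigma^{-1}:A\,dx\,dt=0$.

Take for $A$ the symmetric part of $\partial_k\chi\;e_j\otimes e_l-\partial_j\chi\;e_k\otimes e_l$, where $\chi$ is a test function and $(e_j)$ is the standard basis. We obtain $\partial_k(\sigma^{-1})^{jl}=\partial_j(\sigma^{-1})^{kl}$. As $\sigma^{-1}$ is symmetric, two applications of Poincar\'e's lemma conclude the proof.
\end{proof}

\section{Analysis of the fine-mesh limit}\label{sect:analysis}

The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
The volatility $\sigma$ takes values in the symmetric matrices and satisfies:
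\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\sigma$ is smooth on $[0,T]\times\RR^d$, it is bounded together with each of its derivatives, and $\sigma\ge\lambda I$ for some $\lambda>0$;
\item\label{A2} for every $t$ there is a function $\psi_t$ with $\sigma(t,\cdot)^{-1}=D^2\psi_t$.
\end{enumerate}
\end{assumption}

\subsection{Basic properties}

The map $g_i:=(\nabla\psi_{\bar t_i})^{-1}$ is the gradient of the convex conjugate of $\psi_{\bar t_i}$, and $Dg_i=\sigma(\bar t_i,g_i)$. In particular $Dg_i=O(1)$ and $Dg_i\ge\lambda I$. We choose a solution of the backward heat equation that nearly equals $g_i$ at the midpoint $\bar t_i$.

\begin{definition}[Explicit model]\label{def:explicit}
For $t\in[t_i,t_{i+1})$ put
\begin{align*}
f^i&:=g_i-\tfrac{h_i}4\Delta g_i, & f_t&:=\phi_{t_{i+1}-t}*f^i,\\
\bar\sigma(t,x)&:=Df_t\big(f_t^{-1}(x)\big), & \bar S_i(x,z)&:=f^i\big(f_{t_i}^{-1}(x)+z\big).
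\end{align*}
We write $\bar a:=\bar\sigma^2$, $\bar X$ for a solution of $d\bar X=\bar\sigma(t,\bar X)\,dW$, and $\bar P_{s,s'}(x)$ for its transition laws.
\end{definition}

\begin{lemma}\label{lem:explicit}
These objects are well defined for $h\le h_0$, and for $t\in[t_i,t_{i+1})$:
\begin{enumerate}[label=(\roman*)]
\item $f^i$ and $f_t$ are gradients, with Jacobians between $\frac\lambda2I$ and $CI$;
\item $\sigma-\bar\sigma=(t-\bar t_i)\,\Gamma+O(h_i^2)$;
\item $\bar X_{t_{i+1}}=\bar S_i(\bar X_{t_i},Z_i)$, and $\bar S_i(x,z)-x=O(|z|+h_i)$ as a function of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's formula for the heat semigroup gives
\[
f^i=g_i+O(h_i),\qquad f_t=g_i+O(h_i),\qquad f_{\bar t_i}=f^i+\tfrac{h_i}4\Delta f^i+O(h_i^2)=g_i+O(h_i^2).
\]
The Laplacian and the convolution preserve gradients, so (i) holds for small $h$. The same estimates then hold for the inverse maps. Since $\sigma(\bar t_i,\cdot)=Dg_i\circ g_i^{-1}$, the difference $\sigma-\bar\sigma$ is $O(h_i)$ on the whole interval and $O(h_i^2)$ at $t=\bar t_i$.

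Both $f_t$ and $Df_t$ are annihilated by $\partial_t+\frac12\Delta$. Applying this operator to the identity $Df_t=\bar\sigma(t,f_t)$ gives $\partial_t\bar\sigma+\frac12\sum\bar a^{jk}\partial_{jk}\bar\sigma=0$. Hence $\partial_t(\sigma-\bar\sigma)=\Gamma+O(h_i)$, and (ii) follows by integrating from $\bar t_i$.

By It\^o's formula, $\bar X_t=f_t(f_{t_i}^{-1}(\bar X_{t_i})+W_t-W_{t_i})$. Finally, $\bar S_i(x,z)-x=f^i(y+z)-f_{t_i}(y)$ with $y=f_{t_i}^{-1}(x)$, which gives (iii).
\end{proof}

The leading term in (ii) has mean zero on each interval. To use this, define
\[
w(t):=\tfrac12(t-t_i)(t_{i+1}-t),\qquad t\in[t_i,t_{i+1}].
\]
This function is Lipschitz, vanishes at the maturities, and satisfies
\begin{equation}\label{eq:w}
0\le w\le h\min(t,h),\qquad|w'|\le h,\qquad\int_{t_i}^{t_{i+1}}w\,dt=\frac{h_i^3}{12}.
\end{equation}
Since $w'=-(t-\bar t_i)$, Lemma~\ref{lem:explicit}(ii) yields
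\begin{equation}\label{eq:adiff}
a-\bar a=-w'G+h^2A,\qquad A=O(1).
\end{equation}
Let $L:=\frac12a:D^2$ and $\Bcal:=\frac12G:D^2$. In the commutator $\Ccal:=(\partial_t+L)\Bcal-\Bcal(\partial_t+L)$ the terms of order four cancel, and
\begin{equation}\label{eq:comm}
\Ccal\varphi=\kappa\cdot D^3\varphi+\beta:D^2\varphi,\qquad \beta:=\tfrac12(\partial_tG+LG-\Bcal a),
\end{equation}
where $\kappa\cdot D^3\varphi:=\sum\kappa^{jkl}\partial_{jkl}\varphi$. This is the origin of \eqref{eq:kappa}.

We will repeatedly use the following consequence of the inequalities of Gronwall and Doob. If $(D_j)$ is a square-integrable martingale started at zero and $\sum_j\tau_j\le T$, then
\begin{equation}\label{eq:gronwall}
\EE|D_{j+1}-D_j|^2\le C\tau_j\,\EE|D_j|^2+c_j\ \text{ for all }j\quad\Longrightarrow\quad\EE\max_j|D_j|^2\le C\sum_jc_j .
\end{equation}

\begin{lemma}\label{lem:aw}
Let $(Y_j)_{j\le m}$ be a square-integrable Markov martingale with transition laws $K_j$ and with $Y_1\sim\mu_{s_1}$. Put $\delta_j(x):=\Wcal_2(K_j(x),P_{s_j,s_{j+1}}(x))$. Then
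\[
C^{-1}\sum_{j<m}\EE\,\delta_j(Y_j)^2\le\AW_2(Y,X_{\mathbf s})^2\le C\sum_{j<m}\EE\,\delta_j(Y_j)^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau_j:=s_{j+1}-s_j$. Let $\delta_j(x,y)$ be the $\Wcal_2$-distance between the law of the $j$-th increment of $Y$ from $x$ and that of $X_{\mathbf s}$ from $y$. As $\sigma$ is Lipschitz, $|\delta_j(x,y)-\delta_j(x)|\le C\sqrt{\tau_j}\,|x-y|$. Under any bicausal coupling, $D_j:=Y_j-X_{s_j}$ is a martingale.

For the upper bound, take $D_1=0$, couple the increments optimally at each step, and apply \eqref{eq:gronwall}. For the lower bound, note that any bicausal coupling satisfies $\EE\,\delta_j(Y_j)^2\le2\,\EE|D_{j+1}-D_j|^2+C\tau_j\EE|D_j|^2$. The sum of the right-hand sides is at most $C\,\EE|D_m|^2$.
\end{proof}

\subsection{Comparison with the explicit model}

We first compare $\bar X$ with $M$, and then with $X$.

\begin{lemma}[Quasi-optimality]\label{lem:cea}
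Every triple $(\xi,Y,Z)$ that is admissible for $(\mu_{t_i},\mu_{t_{i+1}},h_i)$ satisfies
\[
\EE|S_i(\xi,Z)-\bar S_i(\xi,Z)|^2\le C\,\EE|Y-\bar S_i(\xi,Z)|^2 .
\]
\end{lemma}

\begin{proof}
Write $f^i=\nabla v$ and consider the Fenchel gap $H(y,z):=v^*(y)+v(z)-y\cdot z$. As a function of $y$, it vanishes together with its gradient at $f^i(z)$, and its Hessian is $D^2v^*$. By Lemma~\ref{lem:explicit}(i),
\begin{equation}\label{eq:fenchel}
C^{-1}|y-f^i(z)|^2\le H(y,z)\le C|y-f^i(z)|^2 .
\end{equation}
Put $\zeta:=f_{t_i}^{-1}(\xi)$, so that $f^i(\zeta+Z)=\bar S_i(\xi,Z)$. Since $\EE[Y\cdot\zeta]=\EE[\xi\cdot\zeta]$,
\[
\EE H(Y,\zeta+Z)=\int v^*\,d\mu_{t_{i+1}}+\EE\big[v(\zeta+Z)-\xi\cdot\zeta\big]-\EE[Y\cdot Z].
\]
The first two terms on the right are the same for all admissible triples. Therefore $Y=S_i(\xi,Z)$ minimizes the left-hand side, and \eqref{eq:fenchel} gives the claim.
\end{proof}

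The volatility of $X$ differs from $\bar\sigma$ at order $h$. The next result removes this difference by deforming the marginals strictly between the maturities, in the manner of a near-identity transformation in averaging theory.

\begin{proposition}\label{prop:competitor}
There are a bounded measurable $\tilde\sigma$ and a weak solution of $dN=\tilde\sigma(t,N)\,d\tilde W$ such that $N_{t_i}\sim\mu_{t_i}$ for all $i$ and
\[
\|(\tilde\sigma-\bar\sigma)(t,N_t)\|_4\le\frac{Ch^2}{\sqrt{t+h}}\qquad\text{for a.e. }t\in[0,T].
\]
\end{proposition}

\begin{proof}
Fix a starting point $x$, and write $p(t,y):=p(0,x;t,y)$ and $r:=t^{d/2}p$. All constants below are independent of $x$.

\emph{Step 1: Truncation.} Put $\Lambda:=1+t|\nabla p|^2/p^2+t|D^2p|/p$. By Lemma~\ref{lem:density}(i), for every $q\ge1$,
\begin{equation}\label{eq:Lambda}
\int\Lambda^qp\,dy\le C_q,\qquad\Lambda^qr\le C_q .
\end{equation}
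Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
\[
\theta:=p\,\chi(r/h^{16}),\qquad R:=\partial_t\theta-L^*\theta,\qquad E:=\{r\le2h^{16}\},
\]
where a star denotes the formal adjoint. For each $t>0$, the function $\theta(t,\cdot)$ has compact support. We have $\partial_tp=L^*p$, and the derivatives of $\chi$ vanish unless $1\le r/h^{16}\le2$. The chain rule therefore gives
\begin{equation}\label{eq:theta}
|\nabla\theta|\le\frac{C\Lambda p}{\sqrt t},\qquad|D^2\theta|\le\frac{C\Lambda p}t,\qquad|R|\le\frac{C\Lambda p}t\mathbf 1_E,\qquad0\le p-\theta\le p\,\mathbf 1_E .
\end{equation}
On the support of $\theta$ we have $r\ge h^{16}$. By Lemma~\ref{lem:density}(i) we also have $\int\mathbf 1_Ep\,dy\le Ch^8$. Using \eqref{eq:Lambda} with $q=32$ and with $q=8$, we get
\begin{equation}\label{eq:cut}
\Lambda\le Ch^{-1/2}\ \text{ on the support of }\theta,\qquad\int\Lambda^4\mathbf 1_E\,p\,dy\le Ch^4 .
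\end{equation}

\emph{Step 2: The new marginals.} Define
\[
\tilde p:=p+w\,\Bcal^*\theta .
\]
By \eqref{eq:w} and \eqref{eq:theta}, $|w\Bcal^*\theta|\le Ch\Lambda p$. This function vanishes off the support of $\theta$, so \eqref{eq:cut} gives $|\tilde p-p|\le C\sqrt h\,p$. For small $h$, the $\tilde p(t,\cdot)$ are thus probability densities between $p/2$ and $2p$. They form a weakly continuous curve that starts at $\delta_x$ and agrees with $p$ at every maturity.

Let $\varphi\in C_c^\infty(\RR^d)$. By the definitions of $R$ and $\Ccal$,
\[
\frac d{dt}\langle\theta,\Bcal\varphi\rangle=\langle R,\Bcal\varphi\rangle+\langle\theta,(\partial_t+L)\Bcal\varphi\rangle=\langle R,\Bcal\varphi\rangle+\langle\Bcal^*\theta,L\varphi\rangle+\langle\theta,\Ccal\varphi\rangle .
\]
By \eqref{eq:comm}, $\langle\theta,\Ccal\varphi\rangle=\frac12\int\Dcal\theta:D^2\varphi\,dy$, where $(\Dcal\theta)^{jk}:=2\beta^{jk}\theta-2\sum_l\partial_l(\kappa^{jkl}\theta)$ is a symmetric matrix. Hence, between maturities,
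\begin{equation}\label{eq:fp}
\frac d{dt}\langle\tilde p,\varphi\rangle=\frac12\int J:D^2\varphi\,dy,\qquad J:=a\tilde p+(w'\theta+wR)\,G+w\,\Dcal\theta .
\end{equation}
The bounds \eqref{eq:w}, \eqref{eq:theta} and \eqref{eq:cut} give $|J-a\tilde p|\le C\sqrt h\,p$. So for small $h$,
\begin{equation}\label{eq:ell}
\tfrac12\lambda^2\,\tilde p\,I\le J\le C\tilde p\,I .
\end{equation}

\emph{Step 3: Cancellation.} Inserting \eqref{eq:adiff} into the definition of $J$, we find
\[
J-\bar a\tilde p=h^2A\,\tilde p-w'G\,(p-\theta+w\Bcal^*\theta)+wR\,G+w\,\Dcal\theta .
\]
By \eqref{eq:w}, $w/t\le h$ and $w/\sqrt t\le Ch^2/\sqrt{t+h}$. With \eqref{eq:theta} this yields
\[
|J-\bar a\tilde p|\le C\Lambda p\,\Big(\frac{h^2}{\sqrt{t+h}}+h\mathbf 1_E\Big).
\]
From \eqref{eq:Lambda} and \eqref{eq:cut} we conclude that
\begin{equation}\label{eq:L4}
\int\frac{|J-\bar a\tilde p|^4}{\tilde p^3}\,dy\le\frac{Ch^8}{(t+h)^2}.
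\end{equation}

\emph{Step 4: The process.} Integrate $\tilde p$ and $J$ against $\mu_0(dx)$, keeping the notation. The equation in \eqref{eq:fp} and the bounds \eqref{eq:ell} are linear in $(\tilde p,J)$, and the integrand in \eqref{eq:L4} is convex. So all three are preserved, and now $\tilde p$ agrees with $\mu_t$ at the maturities. Put $\tilde\sigma:=(J/\tilde p)^{1/2}$. The superposition principle provides $N$ with marginals $\tilde p$. The stated estimate follows from \eqref{eq:L4}, because the square root is Lipschitz on uniformly positive matrices.
\end{proof}

\begin{corollary}\label{cor:close}
The one-step error $\epsilon_i(x):=\|S_i(x,Z_i)-\bar S_i(x,Z_i)\|_2$ satisfies
\begin{equation}\label{eq:onestep}
\int\epsilon_i^2\,d\mu_{t_i}\le Ch^4\int_{t_i}^{t_{i+1}}\frac{dt}{t+h}.
\end{equation}
If $s<s'$ are maturities and $\bar X$ is started from $\bar X_s=M_s$, then
\begin{equation}\label{eq:close}
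\int\Wcal_2\big(\hat P_{s,s'}(x),\bar P_{s,s'}(x)\big)^2\mu_s(dx)\le\EE\sup_{s\le t\le s'}|M_t-\bar X_t|^2\le Ch^4\log\frac{s'+h}{s+h}.
\end{equation}
\end{corollary}

\begin{proof}
With $\tilde Z_i:=\tilde W_{t_{i+1}}-\tilde W_{t_i}$, the triple $(N_{t_i},N_{t_{i+1}},\tilde Z_i)$ is admissible. As $\bar\sigma$ is Lipschitz in $x$, Lemma~\ref{lem:explicit}(iii) and Gronwall's lemma give
\[
\EE|N_{t_{i+1}}-\bar S_i(N_{t_i},\tilde Z_i)|^2\le C\int_{t_i}^{t_{i+1}}\EE|(\tilde\sigma-\bar\sigma)(t,N_t)|^2\,dt .
\]
So \eqref{eq:onestep} follows from Lemma~\ref{lem:cea} and Proposition~\ref{prop:competitor}. By Lemma~\ref{lem:explicit}(iii), the martingale $M_{t_i}-\bar X_{t_i}$ satisfies the hypothesis of \eqref{eq:gronwall} with $c_i=2\int\epsilon_i^2\,d\mu_{t_i}$. Together with Doob's inequality this gives \eqref{eq:close}.
\end{proof}

\begin{proposition}\label{prop:w2}
For all maturities $s<s'$ and all $x\in\RR^d$:
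\begin{enumerate}[label=(\roman*)]
\item $\Wcal_2(\bar P_{s,s'}(x),P_{s,s'}(x))\le Ch^2$;
\item if the maturities are equidistant and $|e|=1$, then
\[
\Wcal_2\big(\bar P_{s,s'}(x),P_{s,s'}(x)\big)\ge h^2\big(C^{-1}|\kappa(s,x)[e]|-C\sqrt{s'-s}\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $\alpha\in[0,1]$ let $X^\alpha$ be the driftless diffusion with matrix $a^\alpha:=(1-\alpha)\bar a+\alpha a$, started from $x$ at time $s$. Let $\nu_\alpha$ be the law of $X^\alpha_{s'}$. Define $L^\alpha,\Ccal^\alpha,\kappa^\alpha,\beta^\alpha$ as before, with $a^\alpha$ in place of $a$ and the same $G$. Then $\kappa^\alpha=\kappa+O(h)$ and $\beta^\alpha=O(1)$.

Let $\varphi$ be smooth with derivatives of polynomial growth, and put $u^\alpha(t,y):=\EE[\varphi(X^\alpha_{s'})|X^\alpha_t=y]$. Applying It\^o's formula to $u^\alpha(t,X_t^{\alpha'})$ and letting $\alpha'\to\alpha$ gives
\[
\frac d{d\alpha}\int\varphi\,d\nu_\alpha=\frac12\int_s^{s'}\EE\big[\big((a-\bar a):D^2u^\alpha\big)(t,X_t^\alpha)\big]\,dt .
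\]
Since $(\partial_t+L^\alpha)u^\alpha=0$, the time derivative of $\EE[\Bcal u^\alpha(t,X^\alpha_t)]$ is $\EE[\Ccal^\alpha u^\alpha(t,X_t^\alpha)]$. Insert \eqref{eq:adiff} and integrate by parts in $t$, using $w(s)=w(s')=0$. The result is
\begin{equation}\label{eq:duhamel}
\frac d{d\alpha}\int\varphi\,d\nu_\alpha=\int_s^{s'}\EE\Big[\Big(w\,\kappa^\alpha\cdot D^3u^\alpha+\big(w\beta^\alpha+\tfrac12h^2A\big):D^2u^\alpha\Big)(t,X^\alpha_t)\Big]\,dt .
\end{equation}

(i): Let $\varphi\in C_c^\infty(\RR^d)$ and let $p^\alpha_t$ be the density of $X^\alpha_t$. We integrate the first term of \eqref{eq:duhamel} by parts in space. H\"older's inequality and Lemma~\ref{lem:density} then give
\begin{align}
\Big|\frac d{d\alpha}\int\varphi\,d\nu_\alpha\Big|&\le Ch^2\int_s^{s'}\big(1+\|\nabla\log p_t^\alpha(X^\alpha_t)\|_3\big)\,\|D^2u^\alpha(t,X^\alpha_t)\|_{3/2}\,dt\nonumber\\
&\le Ch^2\,\|\nabla\varphi(X^\alpha_{s'})\|_{3/2}\int_s^{s'}\frac{dt}{\sqrt{(t-s)(s'-t)}} .\label{eq:speed}
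\end{align}
The last integral equals $\pi$, so the derivative is bounded by $Ch^2\|\nabla\varphi\|_{L^2(\nu_\alpha)}$. By the Riesz representation theorem, $(\nu_\alpha)$ solves a continuity equation whose velocity has norm at most $Ch^2$ in $L^2(\nu_\alpha\,d\alpha)$. This norm bounds $\Wcal_2(\nu_0,\nu_1)$, see \cite[Theorem 8.3.1]{AGS}.

(ii): Put $\tau:=s'-s$ and $\varphi(y):=(e\cdot(y-x))^3$. Over a time interval of length at most $\tau$, the displacement of the flow of $X^\alpha$ and its spatial derivatives are bounded by $C_q\sqrt\tau$ in every $L^q$. Differentiating under the expectation, we get
\[
\EE|D^2u^\alpha(t,X_t^\alpha)|+\EE|D^3u^\alpha(t,X_t^\alpha)-6e^{\otimes3}|+\EE|\kappa^\alpha(t,X^\alpha_t)-\kappa(s,x)|\le C\sqrt\tau .
\]
As $\int_s^{s'}w\,dt=\tau h^2/12$, formula \eqref{eq:duhamel} yields
\[
\Big|\int\varphi\,d(\nu_1-\nu_0)-\tfrac12\tau h^2\kappa(s,x)[e]\Big|\le C\tau^{3/2}h^2 .
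\]
On the other hand, $|\varphi(y)-\varphi(y')|\le3(|y-x|^2+|y'-x|^2)|y-y'|$. By the Cauchy--Schwarz inequality, $|\int\varphi\,d(\nu_1-\nu_0)|\le C\tau\,\Wcal_2(\nu_0,\nu_1)$, and (ii) follows.
\end{proof}

\subsection{Proof of the main results}\label{ssec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Start $\bar X$ from $X_0$ and put $D:=X-\bar X$. Since $\sigma-\bar\sigma=O(h)$, the usual stability estimate for stochastic differential equations and \eqref{eq:close} give
\begin{equation}\label{eq:two}
\big\|\sup_t|D_t|\big\|_4\le Ch,\qquad\EE\sup_t|M_t-\bar X_t|^2\le Ch^4\log(1+T/h)\le Ch^3 .
\end{equation}
This proves (i).

(ii): Let $\Gcal$ be the $\sigma$-field generated by $X_0,Z_0,\dots,Z_{n-1}$. Both $M_T$ and $\bar X_T$ are $\Gcal$-measurable, and the best choice of $Y$ is $\EE[X_T|\Gcal]$. By Pythagoras' theorem and \eqref{eq:two}, it suffices to show that $\EE|\EE[D_T|\Gcal]|^2\le Ch^3$.

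On $[t_i,t_{i+1}]$, the explicit model restarted from $X_{t_i}$ stays within $Ch_i^{3/2}$ of $X$ in $L^2$. By Lemma~\ref{lem:explicit}(ii), the difference of the two volatilities is therefore $(t-\bar t_i)\Gamma(t_i,X_{t_i})$, up to an error of at most $Ch_i^{3/2}$ in $L^2$. Thus
\[
X_{t_{i+1}}=\bar S_i(X_{t_i},Z_i)+\Gamma(t_i,X_{t_i})\,V_i+r_i,\qquad V_i:=\int_{t_i}^{t_{i+1}}(t-\bar t_i)\,dW_t,\qquad\EE|r_i|^2\le Ch_i^4 .
\]
Expand $\bar S_i(\cdot,Z_i)$ to first order around $\bar X_{t_i}$. Lemma~\ref{lem:explicit}(iii) and \eqref{eq:two} give
\[
D_{t_{i+1}}-D_{t_i}=K_iD_{t_i}+\Gamma(t_i,X_{t_i})\,V_i+r_i',\qquad\EE|r_i'|^2\le Ch_ih^3,
\]
where $K_i:=D_x\bar S_i(\bar X_{t_i},Z_i)-I$ is $\Gcal$-measurable and $|K_i|\le C(|Z_i|+h_i)$.

The centered Gaussian vector $V_i$ is uncorrelated with $Z_i$, hence independent of $\Fcal_{t_i}\vee\Gcal$. So the middle term disappears when we condition on $\Gcal$. The variables $d_i:=\EE[D_{t_i}|\Gcal]=\EE[D_{t_i}|X_0,Z_0,\dots,Z_{i-1}]$ form a martingale, and
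\[
\EE|d_{i+1}-d_i|^2=\EE\big|K_id_i+\EE[r'_i|\Gcal]\big|^2\le Ch_i\,\EE|d_i|^2+Ch_ih^3 .
\]
Now \eqref{eq:gronwall} gives $\EE|d_n|^2\le Ch^3$.

(iii): By \eqref{eq:two} we may replace $(X-M)/h$ by $U^h:=D/h$. Put $V^h:=-h^{-1}\int_0^\cdot w'\,dW$. Taylor's formula and Lemma~\ref{lem:explicit}(ii) give
\[
dU^h=\sum_kU^{h,k}\,\partial_k\sigma(t,X)\,dW+\Gamma(t,X)\,dV^h+r^h\,dW,\qquad|r^h|\le Ch\,(1+|U^h|^2).
\]
By \eqref{eq:two} and Gronwall's lemma, omitting the last term changes $U^h$ by at most $Ch$ in $L^2$, uniformly on $[0,T]$. The pair $(W,V^h)$ is a Gaussian martingale independent of $X_0$, with $\langle V^h\rangle_t\to tI/12$ and $\langle V^h,W\rangle_t=-h^{-1}w(t)I\to0$. Hence it converges in law to $(W,W'/\sqrt{12})$.

The brackets are uniformly bounded and the limiting system for $(X,U)$ has a unique solution. The stability theorem of Kurtz--Protter \cite[Theorem 5.4]{KP91} therefore gives convergence in law of $(X,U^h)$ to $(X,U)$. Second moments converge because $U^h_T$ is bounded in $L^4$. Finally, $\EE|U_T|^2\ge\frac1{12}\int_0^T\EE|\Gamma(t,X_t)|^2dt$, and $\mu_t$ has full support for $t>0$.
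\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapted}]
Apply Lemma~\ref{lem:aw} to $Y=M_{\mathbf s}$, and estimate $\delta_j$ by the triangle inequality through $\bar P_{s_j,s_{j+1}}$. The logarithms in \eqref{eq:close} telescope, so (i) follows from Proposition~\ref{prop:w2}(i).

In the situation of (ii), the sum of these logarithms is at most $\log m$. This gives the upper bound. For the lower bound, normalize $|e|=1$. Proposition~\ref{prop:w2}(ii) gives
\[
\AW_2(M_{\mathbf s},X_{\mathbf s})^2\ge h^4\Big(C^{-1}\sum_{j=1}^{m-1}\EE\big[\kappa(s_j,X_{s_j})[e]^2\big]-C-C\log m\Big).
\]
The sum, multiplied by $T/m$, tends to $\int_0^T\EE[\kappa(t,X_t)[e]^2]\,dt>0$ as $m\to\infty$. It therefore dominates the other terms for $m\ge m_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
In this proof the constants may also depend on $\mathbf s$ and $F$. We write $P_i,\hat P_i,\bar P_i$ for the transition operators from $t_i$ to $t_{i+1}$, and we consider only $t_i\ge s_1$.

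\emph{Step 1: One-step expansion.} We claim that there are functions $z_i$ and $R_i$ with $\int z_i^2\,d\mu_{t_i}\le C$ and $\int R_i\,d\mu_{t_i}\le C\sqrt h$ such that, whenever $\varphi'=O(1)$,
\begin{equation}\label{eq:local}
\Big|h^{-3}(\hat P_i-P_i)\varphi-z_i\varphi''+\tfrac1{12}\kappa(t_i,\cdot)\,\varphi'''\Big|\le C_\varphi R_i .
\end{equation}
Here $C_\varphi$ depends only on the bounds for the derivatives of $\varphi$.

Use \eqref{eq:duhamel} on $[t_i,t_{i+1}]$. Replace the derivatives of $u^\alpha$ at $(t,X^\alpha_t)$ by those of $\varphi$ at $x$, and $\kappa^\alpha$ by $\kappa(t_i,x)$. Each replacement costs at most $C_\varphi h^{7/2}$. Up to this error, $(P_i-\bar P_i)\varphi$ equals $h^3(\frac1{12}\kappa\varphi'''+z_i'\varphi'')$, where $z_i'$ is bounded and does not depend on $\varphi$.

Next put $\zeta:=\bar S_i(x,Z_i)-x$ and $\eta:=S_i(x,Z_i)-\bar S_i(x,Z_i)$. By Taylor's formula,
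\[
\big|\varphi(x+\zeta+\eta)-\varphi(x+\zeta)-\varphi'(x)\eta-\varphi''(x)\zeta\eta\big|\le C_\varphi(\zeta^2|\eta|+\eta^2).
\]
Since $\EE\eta=0$, we get $(\hat P_i-\bar P_i)\varphi=\EE[\zeta\eta]\,\varphi''$ up to an error $C_\varphi(h\epsilon_i+\epsilon_i^2)$. Moreover $|\EE[\zeta\eta]|\le C\sqrt h\,\epsilon_i$, and $\int\epsilon_i^2\,d\mu_{t_i}\le Ch^5$ by \eqref{eq:onestep}. So \eqref{eq:local} holds with $z_i:=h^{-3}\EE[\zeta\eta]-z'_i$.

\emph{Step 2: Calibration determines $z_i$.} Fix $t\in(s_j,s_{j+1})$ and choose $i$ with $t_i\le t<t_{i+1}$. As $M$ is calibrated, $\int(\hat P_i-P_i)\varphi\,d\mu_{t_i}=0$. In \eqref{eq:local} we may take for $\varphi''$ any test function. Since $\rho_{t_i}\to\rho_t$ locally uniformly, we obtain
\begin{equation}\label{eq:zlimit}
z_i\rho_{t_i}\longrightarrow z\rho_t\quad\text{weakly in }L^2_{\rm loc}(\RR),\qquad z:=-\frac{\partial_x(\kappa(t,\cdot)\rho_t)}{12\rho_t}\in L^2(\mu_t).
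\end{equation}

\emph{Step 3: Dependence on the past.} We claim that for every bounded continuous $\Psi$,
\begin{equation}\label{eq:past}
\EE\big[z_i(M_{t_i})\,\Psi(M_{s_1},\dots,M_{s_j},M_{t_i})\big]\longrightarrow\EE\big[z(X_t)\,\Psi(X_{s_1},\dots,X_{s_j},X_t)\big].
\end{equation}
The variables $z_i(M_{t_i})$ are bounded in $L^2$ and the arguments of $\Psi$ are tight. By density, it therefore suffices to consider $\Psi=\chi_1(x_1)\cdots\chi_j(x_j)\chi(y)$, where $\chi$ is a test function and the $\chi_l$ are bounded, continuous, nonnegative and nondecreasing.

By \eqref{eq:bassform}, two consecutive values $M_{t_k}$ and $M_{t_{k+1}}$ are strictly increasing functions of $B$ and $B+Z_k$, for some $B$ independent of $Z_k$. The conditional law of $B$ given $B+Z_k=b$ has a density proportional to $\phi_h(b-\cdot)$ with respect to the law of $B$. It is thus stochastically increasing in $b$. By the Markov property and induction over the maturities,
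\[
k_h(y):=\EE\big[\chi_1(M_{s_1})\cdots\chi_j(M_{s_j})\,\big|\,M_{t_i}=y\big]
\]
is nondecreasing in $y$. Let $k$ be the corresponding function for $X$ at time $t$. By Theorem~\ref{thm:strong}(i), $k_h\rho_{t_i}\to k\rho_t$ weakly as measures. Since $\rho_t>0$, Helly's theorem shows that $k_h\to k$ boundedly and almost everywhere. Together with \eqref{eq:zlimit} this gives $\int z_ik_h\chi\rho_{t_i}\,dy\to\int zk\chi\rho_t\,dy$, which is \eqref{eq:past}.

\emph{Step 4: Smooth payoffs.} Suppose that all derivatives of $F$ of positive order are bounded. The same then holds for the $x$-derivatives of $u$, uniformly in time and in the past fixings. Since $M_{s_1}\sim X_{s_1}$,
\[
\EE F(M_{\mathbf s})-\EE F(X_{\mathbf s})=\sum_{s_1\le t_i<s_m}\EE\big[(\hat P_i-P_i)u(t_{i+1},\cdot)(M_{t_i})\big],
\]
where $u$ is evaluated at the past fixings of $M$. By \eqref{eq:local}, each summand is bounded by $Ch^3$. By \eqref{eq:past} and dominated convergence in $t$, the sum divided by $h^2$ converges to
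\begin{equation}\label{eq:price2}
-\frac1{12}\int_{s_1}^{s_m}\EE\Big[\frac{\partial_x(\rho_t\,\kappa\,\partial_x^2u)}{\rho_t}(t,X_t)\Big]\,dt .
\end{equation}
For $t\in(s_j,s_{j+1})$, condition on $\Fcal_{s_j}$ and integrate by parts against $p(s_j,X_{s_j};t,\cdot)$. This turns \eqref{eq:price2} into the right-hand side of \eqref{eq:price}.

\emph{Step 5: Lipschitz payoffs.} By Theorem~\ref{thm:adapted} there are couplings with $\|M_{\mathbf s}-X_{\mathbf s}\|_2\le Ch^2$. As $X_{\mathbf s}$ has a density, any Lipschitz function $g$ is almost surely differentiable at $X_{\mathbf s}$. The Cauchy--Schwarz inequality and bounded convergence of the difference quotients give
\[
\limsup_{h\to0}h^{-2}\,|\EE g(M_{\mathbf s})-\EE g(X_{\mathbf s})|\le C\|\nabla g(X_{\mathbf s})\|_2 .
\]
For $g=F-F_\delta$, where $F_\delta$ is a mollification of $F$, the right-hand side vanishes as $\delta\to0$.

It remains to let $\delta\to0$ in the right-hand side of \eqref{eq:price}. By Lemma~\ref{lem:density}(ii), the prices $u_\delta$ of $F_\delta$ satisfy $\partial_x^2u_\delta\to\partial_x^2u$ pointwise and $|\partial_x^2u_\delta|\le C(s_{j+1}-t)^{-1/2}$. By Lemma~\ref{lem:density}(i), the logarithmic derivative in \eqref{eq:price} has $L^1$-norm at most $C(t-s_j)^{-1/2}$. Dominated convergence concludes the proof.
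\end{proof}

\section{Computational aspects and examples}\label{sect:comp}

\paragraph{Calibration without iteration.}
Suppose that the local volatility is known at the midpoints $\bar t_i$. Definition~\ref{def:explicit} then requires one Gaussian convolution per interval and no fixed-point iteration. By \eqref{eq:close}, the resulting paths are within $Ch^2\sqrt{\log(1+T/h)}$ of those of the exactly calibrated model in $L^2$. This is of smaller order than the distance in Theorem~\ref{thm:strong}(iii).

\paragraph{Exactness of the rates.}
If $\kappa\not\equiv0$, the limit in \eqref{eq:price} is nonzero for some payoff with two dates. Indeed, take $F(x_1,x_2)=\chi(x_1)\varphi(x_2)$ with test functions $\chi$ and $\varphi$. As $s_2\downarrow s_1$, the expression \eqref{eq:price2} divided by $s_2-s_1$ tends to
\[
\frac1{12}\int\chi'\,\varphi''\,\kappa(s_1,\cdot)\,\rho_{s_1}\,dx,
\]
and this is nonzero for a suitable choice of $s_1$, $\chi$ and $\varphi$.

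\begin{example}
Let $d=1$ and let $\sigma=\sigma(x)$ satisfy \ref{A1}. Then $\Gamma=\frac12\sigma^2\sigma''$ and $\kappa=\frac12\sigma^4(\sigma\sigma'')'$. If $\kappa\equiv0$, the bounded function $\sigma$ is convex or concave, hence constant. So the orders in all three theorems are exact for \emph{every} non-constant time-homogeneous volatility.

If instead $\sigma=\sigma(t)$, then $\Gamma=\sigma'$ and $\kappa=0$. The volatility of $M$ is the root mean square of $\sigma$ on each interval. The two models have the same law at the maturities, while $h^{-2}\,\EE|X_T-M_T|^2\to\frac1{12}\int_0^T\sigma'(t)^2dt$ for equidistant maturities.
\end{example}

\paragraph{Volatilities of Black--Scholes type.}
For positive prices the Fenchel gap is no longer comparable to a squared distance, so we measure errors in $L^1$.

\begin{proposition}\label{prop:geometric}
Let $d=1$, $X_0=1$ and $\sigma(t,x)=x\,\varsigma(t,\log x)$, where $\varsigma$ satisfies \ref{A1}. Then
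\[
\EE\max_i|X_{t_i}-M_{t_i}|\le Ch,\qquad\AW_1(M_{\mathbf s},X_{\mathbf s})\le Ch^2\Big(m+\log\frac{T+h}{s_1+h}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: The explicit model.} Let $g_i=e^{\ell}$, where $\ell'=\varsigma(\bar t_i,\ell)$, so that again $g_i'=\sigma(\bar t_i,g_i)$. Each derivative of $g_i$ is bounded by a multiple of $g_i$, and $g_i(y+z)\le g_i(y)e^{C|z|}$. With Definition~\ref{def:explicit} unchanged, Taylor's formula now gives $\log f_t=\ell+O(h_i)$, the same for $f^i$, and $\log f_{\bar t_i}=\ell+O(h_i^2)$. Hence $\bar\sigma(t,x)=x\,\bar\varsigma(t,\log x)$ with $\bar\varsigma=(\log f_t)'\circ(\log f_t)^{-1}$. The equation $\partial_t\bar\sigma+\frac12\bar\sigma^2\partial_x^2\bar\sigma=0$ yields, as in Lemma~\ref{lem:explicit},
\[
\varsigma^2-\bar\varsigma^2=-w'G+O(h^2),\qquad G:=2\varsigma\,\partial_t\varsigma+\varsigma^3(\varsigma'+\varsigma'').
\]
Moreover $|\log(\bar S_i(x,z)/x)|\le C(1+|z|)$. Both $\sigma$ and $\bar\sigma$ are Lipschitz in $x$, and $|\sigma-\bar\sigma|\le Chx$. So $\EE\sup_t|X_t-\bar X_t|^2\le Ch^2$ when $\bar X_0=1$.

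\emph{Step 2: Logarithmic coordinates.} Put $\mathsf D:=\partial^2-\partial$. The generators of $\log X$ and $\log\bar X$ are $L=\frac12\varsigma^2\mathsf D$ and $\frac12\bar\varsigma^2\mathsf D$. With $\Bcal:=\frac12G\mathsf D$, the commutator has the form $\Ccal\varphi=(\kappa\partial+\beta)\mathsf D\varphi$ with $\kappa,\beta=O(1)$. These are \eqref{eq:adiff} and \eqref{eq:comm} with $\mathsf D$ in place of $D^2$, and Lemma~\ref{lem:density} allows for a drift. The proofs of Proposition~\ref{prop:competitor} and of \eqref{eq:speed} use nothing else, so they apply with this substitution.

The first gives a calibrated martingale $dN=N\tilde\varsigma(t,\log N)\,d\tilde W$ with $\tilde\varsigma$ bounded and $\|(\tilde\varsigma-\bar\varsigma)(t,\log N_t)\|_4\le Ch^2/\sqrt{t+h}$. The second, applied to $\varphi\circ\exp$, bounds the derivative of $\EE\varphi(X^\alpha_{s'})$ in $\alpha$ by
\[
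Ch^2\|X^\alpha_{s'}\varphi'(X^\alpha_{s'})\|_{3/2}\le Cxh^2\|\varphi'(X^\alpha_{s'})\|_2 .
\]
Hence $\Wcal_2(\bar P_{s,s'}(x),P_{s,s'}(x))\le Cxh^2$. Lemma~\ref{lem:aw} needs only that $\sigma$ is Lipschitz. If $\bar X_{s_1}\sim\mu_{s_1}$, it gives
\begin{equation}\label{eq:geoaw}
\AW_2(\bar X_{\mathbf s},X_{\mathbf s})\le C\sqrt m\,h^2 .
\end{equation}

\emph{Step 3: Quasi-optimality.} Now $(v^*)''(y)$ is comparable to $1/y$. With $y':=f^i(z)$, the bounds \eqref{eq:fenchel} become
\[
C^{-1}\frac{(y-y')^2}{y+y'}\le H(y,z)\le C\,\frac{(y-y')^2}{y'}.
\]
All positive and negative moments of $N_t$ and of $\bar S_i(N_{t_i},\tilde Z_i)$ are bounded. The Burkholder--Davis--Gundy and Gronwall inequalities give
\[
\|N_{t_{i+1}}-\bar S_i(N_{t_i},\tilde Z_i)\|_3^2\le C\int_{t_i}^{t_{i+1}}\|N_t\|_{12}^2\,\|(\tilde\varsigma-\bar\varsigma)(t,\log N_t)\|_4^2\,dt .
\]
Put $\eta_i:=M_{t_{i+1}}-\bar S_i(M_{t_i},Z_i)$ and $\omega:=\max_i\big(M_{t_{i+1}}+\bar S_i(M_{t_i},Z_i)\big)$. The proof of Lemma~\ref{lem:cea} and H\"older's inequality yield $\EE[\eta_i^2/\omega]\le Ch^4\int_{t_i}^{t_{i+1}}(t+h)^{-1}dt$. Since $\omega\le Ce^{C\sup_t|W_t|}\max_iM_{t_i}$, Doob's inequality gives $\EE\omega\le C$. By the Cauchy--Schwarz inequality, for each maturity $s$,
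\[
\EE\Big(\sum_{t_i\ge s}\eta_i^2\Big)^{1/2}\le\delta(s):=Ch^2\Big(\log\frac{T+h}{s+h}\Big)^{1/2}.
\]

\emph{Step 4: Summation.} Start $\bar X$ from $\bar X_s=M_s$. Put $D_i:=M_{t_i}-\bar X_{t_i}$ for $t_i\ge s$, and $D_i:=0$ otherwise. For $t_i\ge s$ we have $D_{i+1}-D_i=\eta_i+\zeta_i$, where $\eta_i$ and $\zeta_i$ are martingale differences and $\EE[\zeta_i^2|\Fcal_{t_i}]\le Ch_iD_i^2$. Apply Davis' inequality to $\sum\eta_i$, and its version with the conditional square function to $\sum\zeta_i$. This gives
\[
\EE\max_{i\le k}|D_i|\le C\delta(s)+C\,\EE\Big(\sum_{i<k}h_iD_i^2\Big)^{1/2}\le C\delta(s)+\frac12\EE\max_{i\le k}|D_i|+C\sum_{i<k}h_i\,\EE|D_i| .
\]
By Gronwall's lemma, $\EE\max_i|D_i|\le C\delta(s)$. With $s=0$ and Step 1 this proves the first claim. The coupling of $M$ and $\bar X$ through $W$ is bicausal, so $s=s_1$ and \eqref{eq:geoaw} prove the second.
\end{proof}

\appendix
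\section{Density estimates}\label{app}

\begin{lemma}\label{lem:density}
Let $\xi$ solve $d\xi=b\,dt+c\,dW$ with $\xi_s=x$. Suppose that $b$ and $c$ are $O(1)$ and piecewise smooth in time, and that $cc^\top\ge\lambda'I$ for some $\lambda'>0$. For $s<t\le T$, let $\tau:=t-s$, let $p$ be the smooth positive density of $\xi_t$, and put $\Lambda:=1+\tau|\nabla p|^2/p^2+\tau|D^2p|/p$. Then, with constants depending only on the bounds for the coefficients and on $\lambda'$, $T$ and $d$:
\begin{enumerate}[label=(\roman*)]
\item for all $q\ge1$ and $\eta>0$,
\[
\int\Lambda^qp\,dy\le C_q,\qquad\Lambda^q\tau^{d/2}p\le C_q,\qquad\int_{\{\tau^{d/2}p\le\eta\}}p\,dy\le C\sqrt\eta\,;
\]
\item for Lipschitz $\varphi$, the function $u(x):=\EE\varphi(\xi_t)$ satisfies
\[
|\nabla u|+|D^2u|\le C\tau^{-1/2}\|\nabla\varphi(\xi_t)\|_{3/2},\qquad|D^2u|\le C\tau^{-1}\sup|\varphi| .
\]
\end{enumerate}
\end{lemma}

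\begin{proof}
We use the following standard facts of Malliavin calculus \cite[Sections 2.1--2.3]{Nu06}. The vector $\zeta:=(\xi_t-x)/\sqrt\tau$ and the $x$-derivatives of $\xi_t$ are bounded in $\mathbb D^\infty$, uniformly in $(s,t,x)$. By ellipticity, the inverse Malliavin matrix of $\zeta$ is uniformly bounded in every $L^q$. Consequently, for every multi-index $\alpha$ and every $Y$ in a bounded subset of $\mathbb D^\infty$, there is $H_\alpha(Y)$ in a bounded subset of $\mathbb D^\infty$ such that
\begin{equation}\label{eq:ibp}
\EE[\partial^\alpha\varphi(\zeta)\,Y]=\EE[\varphi(\zeta)\,H_\alpha(Y)].
\end{equation}
Taking $\alpha=(1,\dots,1)$ shows that the measure $\EE[Y;\zeta\in\cdot\,]$ has a uniformly bounded density.

(i): Let $r$ be the density of $\zeta$, which is bounded by the last remark. By \eqref{eq:ibp}, $\partial^\alpha r(y)=\pm\EE[H_\alpha(1)|\zeta=y]\,r(y)$. For even $q$, Jensen's inequality gives
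\[
|\partial^\alpha r/r|^q\,r\le\EE[H_\alpha(1)^q\,|\,\zeta=\cdot\,]\,r .
\]
The right-hand side is the density of $\EE[H_\alpha(1)^q;\zeta\in\cdot\,]$, so its integral and its supremum are bounded. Rescaling gives the first two estimates. For the third, $\int_{\{r\le\eta\}}r\le\sqrt\eta\int\sqrt r$, and $(\int\sqrt r)^2\le C\,\EE(1+|\zeta|)^{d+1}$ by the Cauchy--Schwarz inequality.

(ii): By approximation we may take $\varphi$ smooth. Differentiate under the expectation. The resulting terms have the form $\EE[\partial^\alpha\varphi(\xi_t)Y]$ with $|\alpha|\in\{1,2\}$ and $Y$ bounded in $\mathbb D^\infty$. By \eqref{eq:ibp}, removing a derivative from $\varphi$ costs a factor $\tau^{-1/2}$. Both bounds follow from H\"older's inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AM26} B.~Acciaio and A.~Marini. Fixed points for the $q$-Bass martingale: existence, stability, and convergence. arXiv:2609.07351, 2026.
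\bibitem{AMP} B.~Acciaio, A.~Marini, and G.~Pammer. Calibration of the Bass local volatility model. \emph{SIAM J. Financial Math.}, 16(3):803--833, 2025. arXiv:2311.14567.
\bibitem{AJK} A.~Alfonsi, B.~Jourdain, and A.~Kohatsu-Higa. Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme. \emph{Ann. Appl. Probab.}, 24, 2014.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{BBBE} J.~Backhoff-Veraguas, D.~Bartl, M.~Beiglb\"ock, and M.~Eder. All adapted topologies are equal. \emph{Probab. Theory Related Fields}, 178, 2020.
\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann, and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.}, 48(5):2258--2289, 2020.
\bibitem{BBST} J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer, and B.~Tschiderer. Existence of Bass martingales and the martingale Benamou--Brenier problem in $\RR^d$. arXiv:2306.11019.
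\bibitem{BT96} V.~Bally and D.~Talay. The law of the Euler scheme for stochastic differential equations I. \emph{Probab. Theory Related Fields}, 104, 1996.
\bibitem{BHP} M.~Beiglb\"ock, M.~Hasenbichler, and G.~Pammer. Bass martingales need not stretch. arXiv:2611.06758, 2026.
\bibitem{CTZ} P.~Carr, M.~Tari, and T.~Zariphopoulou. Closed form option valuation with smiles. Preprint, 1999.
\bibitem{CG96} F.~Castell and J.~Gaines. The ordinary differential equation approach to asymptotically efficient schemes for solution of stochastic differential equations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 32, 1996.
\bibitem{CC80} J.~M.~C.~Clark and R.~J.~Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In \emph{Stochastic Differential Systems}. Springer, 1980.
\bibitem{CHL} A.~Conze and P.~Henry-Labord\`ere. Bass construction with multi-marginals: lightspeed computation in a new local volatility model. SSRN 3853085, 2021.
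\bibitem{Du94} B.~Dupire. Pricing with a smile. \emph{Risk}, 7, 1994.
\bibitem{Fi08} A.~Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{J. Funct. Anal.}, 254, 2008.
\bibitem{Gi11} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54, 2011.
\bibitem{HJLOP} M.~Hasenbichler, B.~Joseph, G.~Loeper, J.~Ob{\l}\'oj, and G.~Pammer. The martingale Sinkhorn algorithm. arXiv:2310.13797.
\bibitem{HT19} M.~Huesmann and D.~Trevisan. A Benamou--Brenier formulation of martingale optimal transport. \emph{Bernoulli}, 25, 2019.
\bibitem{KP91} T.~G.~Kurtz and P.~Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.}, 19, 1991.
\bibitem{Lo08} G.~Lowther. Fitting martingales to given marginals. arXiv:0808.2319, 2008.
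\bibitem{Ma26} A.~Marini. Mimicking volatilities under marginal constraints via $q_x$-Bass martingales: a parallel computing approach. arXiv:2610.31825, 2026.
\bibitem{Ne86} N.~J.~Newton. An asymptotically efficient difference formula for solving stochastic differential equations. \emph{Stochastics}, 19, 1986.
\bibitem{Nu06} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\bibitem{TT90} D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8, 1990.
\bibitem{Tr16} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, 2016.
\end{thebibliography}

\end{document}
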